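# The Price of Not Knowing the Parameter in Logistic Bandit Warmup

Claude

*Autonomous unpublished manuscript*

**Abstract.** A warmup for logistic bandits must estimate the logit of every arm to within one. An oracle that knows the parameter would sample from the G-optimal design, whose value $g^*$ can be exponentially smaller than the usual problem constant $\kappa$. We ask how close a learner can come to this oracle on every instance, and we answer the question in each fixed dimension $d$. Up to factors doubly logarithmic in $\kappa$, the oracle can be matched exactly when $d\le3$, and for larger $d$ the optimal overhead is $(\log\kappa)^{(d-3)/2}$. In terms of $g^*$ alone, the optimal sample complexity is $\tilde\Theta\big((g^*)^{\max\{1,d/4\}}\big)$, so there is a second transition after dimension four. One algorithm attains both rates on every finite arm set, with no bound on the norm of the parameter.

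## 1 Introduction

In linear bandits, the best way to spread measurements over the arms can be computed before any reward is seen. With binary rewards and a logistic link $\mu$, the information in a pull of $x$ is weighted by the variance $\dot\mu(x^\top\theta_*)$, so a good design depends on the parameter it is meant to estimate. The largest inverse variance, $\kappa$, is exponential in $\|\theta_*\|$. It multiplied the first regret bounds (Filippi et al. 2010) and survives in the lower order terms of later ones (Faury et al. 2020; Abeille et al. 2021).

Many algorithms break this circularity with a *warmup*, which learns all the variances up to a constant factor. The standard warmup plans for the worst case and pays for $\kappa$. Mason, Jun, and Jain (2022) proposed an adaptive alternative, WAR, and compared it numerically with an *oracle warmup* that solves the G-optimal design at $\theta_*$. In their hardest experiment, which has $d=3$, the naive warmup takes about 2.6 million samples, WAR takes 122 thousand, and the oracle takes 50 thousand. Their approximation guarantee is for $d=1$. For $d\ge2$, they show that WAR's planning phase is no more expensive than the naive warmup.

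That comparison suggests a question which, to our knowledge, has not been asked: *can any warmup keep pace with the oracle on every instance, and if not, how far must it fall behind?* Call the smallest achievable worst-case ratio between the two costs the *price* of warmup. Table 1 gives the answer.

| Price in terms of | $d\le3$ | $d=4$ | $d\ge5$ | Up to powers of |
|---|---|---|---|---|
| $\kappa$ | $1$ | $(\log\kappa)^{1/2}$ | $(\log\kappa)^{(d-3)/2}$ | $\log\log\kappa$ |
| $g^*$ | $1$ | $1$ | $(g^*)^{(d-4)/4}$ | $\log g^*$ |

*Table 1: The price of warmup in fixed dimension. Each entry is both an upper and a lower bound.*

Our contributions are as follows.

**An instance-wise benchmark** (Section 2): We observe that every valid warmup needs order $g^*\log(1/\delta)$ samples on every instance. Matching the oracle therefore means being instance optimal.

**A warmup that competes with the oracle** (Section 3): We introduce WCC (Warmup by Cuts and Covers), which attains all the entries of Table 1 at once. We know of no earlier guarantee for $d\ge2$ that is even polynomial in $g^*$, since $\kappa$ can be exponential in $\sqrt{g^*}$. The main ingredient is a geometric lemma on the cost of ruling out all parameters that admit a cheap design.

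**Matching lower bounds** (Section 4): We give two explicit families of instances showing that the exponents and the dependence on $\delta$ are optimal. In particular, the experiment of Mason et al. sits in the last dimension where the oracle can always be matched.

Related work and all proofs are in the supplementary material.

## 2 The Oracle Benchmark for Logistic Bandits

The learner knows a finite set $\mathcal X$ that spans $\mathbb R^d$. Pulling $x\in\mathcal X$ returns an independent Bernoulli label with mean $\mu(x^\top\theta_*)$, where $\mu(z)=1/(1+e^{-z})$. The unknown $\theta_*\in\mathbb R^d$ is arbitrary.

**Notations.** We write $\|v\|$ for the Euclidean norm, $\mathcal B(r)$ for the closed ball of radius $r$ about the origin, and $a_+=\max\{a,0\}$. Let
$$\|v\|_{\mathcal X}:=\max_{x\in\mathcal X}|x^\top v|,\qquad S_*:=\max\{2,\|\theta_*\|_{\mathcal X}\}.$$
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$. We use the standard inequalities
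$$\tfrac14e^{-|z|}\le\dot\mu(z)\le e^{-|z|},\qquad \dot\mu(z+h)\le e^{|h|}\dot\mu(z).$$
When the arms lie in the unit ball, $\kappa:=1/\dot\mu(\|\theta_*\|)$ satisfies $S_*\lesssim\log\kappa$.

**Definition 1** (after Mason et al. 2022). A warmup pulls arms adaptively, stops, and returns $\hat\theta$. It is *$\delta$-valid* if, for every $\theta_*$, it returns $\hat\theta$ with $\|\hat\theta-\theta_*\|_{\mathcal X}\le1$ with probability at least $1-\delta$. Its *sample complexity* $N_\delta(\theta_*)$ is the least $n$ such that, with probability at least $1-\delta$, it returns such an estimate within $n$ pulls.

We assume $\delta\le1/8$ throughout.

**Experimental design.** The oracle solves
$$g^*:=\min_{\lambda\in\triangle_{\mathcal X}}\max_{x\in\mathcal X}\|x\|^2_{H_\lambda(\theta_*)^{-1}},\qquad H_\lambda(\theta):=\sum_x\lambda_x\dot\mu(x^\top\theta)xx^\top .$$
A standard change of measure shows that no learner can do better.

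**Proposition 1.** *Every $\delta$-valid warmup satisfies $N_\delta(\theta_*)\ge g^*\log\big(1/(4\delta)\big)/(9e^3)$ on every instance.*

The problem, $g^*$ and $S_*$ are unchanged by linear changes of coordinates. By the theorem of Kiefer and Wolfowitz (1960), some $V=\sum_x\lambda_xxx^\top$ has $\max_x\|x\|^2_{V^{-1}}=d$. Choosing coordinates in which $V=I/d$, we may assume
$$\|x\|\le1\quad(x\in\mathcal X),\qquad \|v\|/\sqrt d\le\|v\|_{\mathcal X}\le\|v\|.\tag{1}$$
For the upper bound we also assume $\mathcal X=-\mathcal X$, because a pull of $-x$ is a pull of $x$ with the label flipped.

We use the oracle's design only through the following property.

**Definition 2.** A parameter $\theta$ is *$G$-regular* if, for every unit vector $u$, some arm $x$ satisfies
$$(x^\top u)^2\ge e^{|x^\top\theta|}/G .$$
Such an arm is a *witness* for $(\theta,u)$.

**Lemma 2.** *Under (1), every $\theta$ with $\|\theta-\theta_*\|\le1$ is $(edg^*)$-regular. Moreover, $S_*^2\le g^*\le4de^{S_*}$.*

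## 3 Warmup by Cuts and Covers (WCC)

**Intuition from corners.** The following picture is only a heuristic, but it predicts the exponents. Suppose all logits are at least $b$, so that almost every label is 1. Suppose also that $\theta_*$ is an unknown corner of the polyhedron $\{\theta:x^\top\theta\ge b\text{ for all }x\}$.

If the arms meeting at a corner form angles of order $\omega$, the oracle must extrapolate from nearly parallel arms, and $g^*\approx e^b/\omega^2$. Checking whether a given corner is the true one costs only $e^b\approx g^*\omega^2$. There is room for $\omega^{-(d-1)}$ such corners, so the search costs $g^*\omega^{3-d}$. This exceeds $g^*$ only when $d>3$. Finally, the logits of neighboring corners must differ by at least a constant, which forces $\omega\gtrsim S_*^{-1/2}$.

A general instance has no such structure, and its useful arms can lie at many logit levels and angles. WCC handles this with three tools.

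**Probes.** A *probe* of $x$ with strength $w\ge1$ and confidence level $\ell\ge1$ pulls $x$ afresh $n=\lceil430w\ell\rceil$ times. From the empirical mean $\hat p$ it forms the interval
$$I=\Big\{z\in\mathbb R:\ \big|2\arcsin\sqrt{\mu(z)}-2\arcsin\sqrt{\hat p}\,\big|\le\pi\sqrt{\ell/n}\Big\}.$$

**Lemma 3.** *With probability at least $1-2e^{-\ell}$, we have $x^\top\theta_*\in I$. Whatever the labels, if $z\in I$, $0<\Delta\le1$ and $w\ge e^{|z|}/\Delta^2$, then $I\subset(z-\Delta,z+\Delta)$.*

**Cuts.** WCC maintains a polyhedron $C$, and every probe replaces $C$ by $\{\theta\in C:x^\top\theta\in I\}$. Fix $\eta=1/8$. Given a guess $R$ for the radius, define the Minkowski sum
$$C_R:=\big(C\cap[-R,R]^d\big)+\big[-\eta/\sqrt d,\ \eta/\sqrt d\,\big]^d.$$
Each round targets the centroid $o$ of $C_R$. Its aim is either to make $C$ small or to remove a neighborhood of $o$ from $C$.

**Covers.** Given a guess $G$ for the design value, WCC first probes arms that would be informative if $o$ were the truth. This may leave a subspace $F$ of *blind* directions, satisfying
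$$(x^\top u)^2\le e^{|x^\top o|-4}/G\qquad\text{for all }x\in\mathcal X\text{ and all unit }u\in F.\tag{2}$$
It remains to tell $o$ apart from the regular points of $o+F$.

A *test* at $o$ is a pair $(x,t)$, with $x\in\mathcal X$ and $t\ge0$ an integer, such that $x^\top o\ge t+2$. It has *weight* $e^t$, and it *covers* $\theta$ if $x^\top\theta\le t$. Let $\alpha=(d-3)/(d-1)$ for $d\ge4$, and $\alpha=0$ otherwise. Define
$$\Phi(G,R):=\min\Big\{R^{\frac{(d-3)_+}2}(\log R)^{d+2},\ \ |\mathcal X|^{\alpha}(\log R)^{d+2},\ \ R^{\frac{(d-4)_+}2}(\log G)^{d+2}\Big\}.$$
The next lemma is the core of the paper.

**Lemma 4** (Covering lemma). *Let $G\ge R\ge4$, let $o\in\mathbb R^d$, and let $F\ne\{0\}$ be a subspace satisfying (2). Every finite set of $G$-regular points in $(o+F)\cap\mathcal B(R)$ can be covered by tests at $o$ of total weight $O\big(G\,\Phi(G,R)\big)$.*

WCC tries its guesses in increasing order of
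$$\Pi(G,R):=G\,\Phi(G,R)\,(\log R)^4\log\big((R\log G)/\delta\big).$$
The $k$-th probe made under the guess $(G,R)=(2^j,2^i)$ uses $\ell=\log\big(2(ijk)^2/\delta\big)$.

> **Algorithm 1: Warmup by Cuts and Covers (WCC)**
>
> **Require:** $\mathcal X$, $\delta$. Set $C\leftarrow\mathbb R^d$.
>
> **For** each guess $(G,R)=(2^j,2^i)$ with $2\le i\le j$, in increasing order of $\Pi$, run the following round $\lceil3d\log(9\sqrt dR)\rceil$ times, or until $C_R$ is empty.
>
> 1. Let $o$ be the centroid of $C_R$, and put $a_x:=\sqrt G\,e^{-|x^\top o|/2}\,x$.
> 2. **[Local probing]** Select arms $y_1,y_2,\dots$ in turn, where $y_s$ maximizes the distance from $a_{y_s}$ to $\mathrm{span}(y_1,\dots,y_{s-1})$. Continue only while this distance exceeds $e^{-2}$. Probe each selected arm with strength $4^{d+3}e^5G$. Let $F$ be the orthogonal complement of their span.
> 3. **[Covering]** If $F\ne\{0\}$, take an $\eta$-net of $(o+F)\cap\mathcal B(R)$ with $O(R^d)$ points, and let $\Gamma$ be its $G$-regular points. Cover $\Gamma$ with tests at $o$ by greedy weighted set cover. For each chosen test $(x,t)$, probe $x$ with strength $e^{t+1}$.
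> 4. If $C$ has diameter at most 1, **return** any point of $C$ (or $0$ if $C$ is empty).

**Theoretical guarantees.**

**Theorem 5.** *WCC is $\delta$-valid. On every instance,*
$$N_\delta(\theta_*)\lesssim g^*\cdot\rho\cdot(\log S_*)^{d+7}\log(1/\delta),$$
*where*
$$\rho=\min\Big\{S_*^{\frac{(d-3)_+}2},\ \ |\mathcal X|^{\alpha},\ \ S_*^{\frac{(d-4)_+}2}(\log g^*)^{d+2}\Big\}.$$

Recall that $\log S_*$ is doubly logarithmic in $\kappa$. Proposition 1 and the bound $S_*\le\sqrt{g^*}$ now give the following.

**Corollary 6.** *For $d\le3$, WCC is optimal on every instance up to a factor $O\big((\log S_*)^{d+7}\big)$. For every $d$,*
$$N_\delta(\theta_*)\lesssim(g^*)^{\max\{1,d/4\}}(\log g^*)^{2d+9}\log(1/\delta).$$

**Remark 1.** When the warmup succeeds, $e^{-1}H_\lambda(\theta_*)\preceq H_\lambda(\hat\theta)\preceq eH_\lambda(\theta_*)$ for all $\lambda$. The G-optimal design at $\hat\theta$ then gives a fixed design with Fisher information $H$ satisfying $\max_x\|x\|^2_{H^{-1}}\le1/\gamma$, using $e^2\gamma g^*+O(d^2)$ further pulls. This is the warmup condition required by Jun et al. (2021) and Mason et al. (2022). WCC can also serve as the warmup of the latter's regret algorithm HOMER.

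**Remark 2.** For fixed $d$, each round takes a number of real arithmetic operations polynomial in $|\mathcal X|$, $G$ and the number of earlier probes. In particular, regularity is a convex hull computation: it says that $\mathrm{conv}\{e^{-|x^\top\theta|/2}x\}$ contains $\mathcal B(G^{-1/2})$.

## 4 On the Critical Dimensions of Warmup

We now show that each of the three terms in $\rho$ has the right exponent. Let $P=\{0,2,\dots,2(n-1)\}^k$ with $n\ge2$. Both families below have one parameter $\theta_p$ for each $p\in P$ and one arm $x_q$ for each $q\in P$.

**Family A.** Take $k=d-1$ and any $b\ge8kn^2$. Set
$$\theta_p=(b+\|p\|^2,\ p),\qquad x_q=c_q\,(1,\,-2q),\qquad c_q=\frac b{b-\|q\|^2}\in[1,2].$$

**Family B.** Take $k=d-2$, $b=2\log n$ and $c_q=1$. Set
$$\theta_p=(1,\ \|p\|^2,\ p),\qquad x_q=(b+\|q\|^2,\ 1,\,-2q).$$
Add an *anchor* arm $x_\circ=(1,0,\dots,0)$, whose logit is 1 under every $\theta_p$.

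In both families,
$$x_q^\top\theta_p=b+c_q\|p-q\|^2.\tag{3}$$
The oracle samples the arms next to $p$, whereas a learner must first find them. Family A creates $n^{d-1}$ corners by making every logit large, so its $g^*$ is exponential in $S_*$. Family B gives up one dimension to the anchor, and in return $g^*\asymp S_*^2$, the least possible. This accounts for the two critical dimensions.

**Theorem 7.** *Let $d\ge4$. The following hold for every warmup, even one that knows the family.*

*(i) For all $S\ge64d$ and $K\ge2^d$, Family A contains an instance with $S_*\le S$ and $|\mathcal X|\le K$ on which*
$$N_\delta(\theta_*)\gtrsim g^*\cdot\min\Big\{S^{\frac{d-3}2},\ K^{\frac{d-3}{d-1}}\Big\}\log(1/\delta).$$

*(ii) For every $n\ge2$, Family B contains an instance with $S_*\asymp n^2$ and $g^*\asymp n^4$ on which*
$$N_\delta(\theta_*)\gtrsim g^*S_*^{\frac{d-4}2}\log(1/\delta)\asymp(g^*)^{d/4}\log(1/\delta).$$

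In the coordinates (1), these instances have arms in the unit ball and $\log\kappa\asymp S_*$. Proposition 1, Theorem 5 and Theorem 7 together prove Table 1.

# Supplementary Material

## A Impacts and Limitations

By Remark 1, a warmup supplies a pilot estimate for any locally optimal design in logistic regression, so the results apply outside bandits.

Our constants grow at least exponentially with $d$, and we make no claim when $d$ grows with $\kappa$. We have not optimized the logarithmic factors or run experiments. The bounds are tight in the pair $(S_*,|\mathcal X|)$ and in $g^*$ alone, but we have not determined the price for every pair $(S_*,g^*)$. When used in HOMER, WCC replaces only the warmup term of the regret bound. That bound has a second $\kappa$-dependent term, which we do not address.

## B Related Work

**Logistic bandits.** The closest work is Mason et al. (2022). From it we take the notion of a valid warmup, the oracle benchmark, and the idea of intersecting per-arm confidence intervals. Jun et al. (2021) and Faury et al. (2022) use warmups that scale with the worst-case inverse variance. Faury et al. also show how to avoid forced exploration in regret minimization. More recently, Bakhtiari et al. (2026) confine $\kappa$ to an additive term by localizing the analysis. Liu et al. (2026) exploit informative arms for simple regret, with a remainder polynomial in $\kappa$. These results do not compare the cost of warmup with $g^*$.

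**Design and active learning.** Locally optimal designs go back to Chernoff (1953). Under regularity conditions, sequential plug-in designs match them asymptotically (Chaudhuri and Mykland 1993). Our question concerns the period before those asymptotics apply. Zhou et al. (2025) give an active logistic regression algorithm that is polynomially competitive with the best *learner* for a weighted $\ell_2$ loss. That benchmark already includes the cost of not knowing $\theta_*$, which is the quantity we measure.

**Techniques.** The outer loop is the center of gravity method (Levin 1965; Newman 1965). Querying a set that separates a central hypothesis from all its rivals is the idea behind the teaching dimension bounds of Hegedűs (1995). Regularity is an inradius condition on the set of Elfving (1952). Counting caps by the size of their sets of normals is in the spirit of Arya et al. (2012).

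Hiding a hypothesis among points in convex position is a known source of lower bounds (Dasgupta 2004; Dong et al. 2019). What our families add is that every hidden parameter has a cheap full-rank design. The balance between the cost of that design and the cost of search produces the thresholds.

## C Proofs for Section 2

**Proof of Proposition 1.** Let $N=N_\delta(\theta_*)$, which we may assume finite, and truncate the warmup after $N$ pulls. Let $n_x$ be the expected number of pulls of $x$ under $\theta_*$. Choose $\lambda\in\triangle_{\mathcal X}$ with full support and $n_x\le2N\lambda_x$, and put $H=H_\lambda(\theta_*)$.

Let $x'$ maximize $\|x\|^2_{H^{-1}}$, with value $g\ge g^*$, and set $v=3H^{-1}x'/g$. Then $v^\top Hv=9/g$, and Cauchy–Schwarz gives $\|v\|_{\mathcal X}=3$.

The KL divergence from logit $z$ to logit $z+h$ is at most $e^{|h|}\dot\mu(z)h^2/2$. By the chain rule, the divergence between the truncated runs under $\theta_*$ and $\theta_*+v$ is at most $e^3Nv^\top Hv\le9e^3N/g^*$.

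Consider the event that the warmup returns, within $N$ pulls, an estimate with $\|\hat\theta-\theta_*\|_{\mathcal X}\le1$. It has probability at least $1-\delta$ under $\theta_*$, and by validity at most $\delta$ under $\theta_*+v$. The Bretagnolle–Huber inequality (Lattimore and Szepesvári 2020, Theorem 14.2) gives $2\delta\ge\frac12\exp(-9e^3N/g^*)$. ∎

**Proof of Lemma 2.** Let $H$ be the information matrix of the oracle design. For every $u$, Cauchy–Schwarz gives
$$\|u\|_{\mathcal X}^2\le g^*\,u^\top Hu\le g^*\max_xe^{-|x^\top\theta_*|}(x^\top u)^2 .$$
For unit $u$, the left side is at least $1/d$. Replacing $\theta_*$ by $\theta$ changes each exponential by a factor of at most $e$, which proves regularity.

Taking $u=\theta_*$ and using $z^2e^{-|z|}\le1$ gives $\|\theta_*\|_{\mathcal X}^2\le g^*$. Also $d=\mathrm{tr}(H^{-1}H)\le g^*/4$, so $g^*\ge4$, and hence $S_*^2\le g^*$. Finally, the Kiefer–Wolfowitz design has $H_\lambda(\theta_*)\succeq\frac14e^{-S_*}V$, so $g^*\le4de^{S_*}$. ∎

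## D Proofs for Section 3

Besides Helly's theorem, we use four classical facts.

- **Dudley (1974).** Let $r\ge1$. A nonempty compact convex set of diameter $O(r)$ in $\mathbb R^m$ is contained in an intersection of $O(r^{(m-1)/2})$ halfspaces that lies within distance $1/4$ of the set.
- **John's theorem.** A convex body in $\mathbb R^m$ contains an ellipsoid whose $m$-fold dilation about its center contains the body. Hence a body of width at least $\omega$ in every direction contains a ball of radius $\omega/(2m)$.
- **Grünbaum (1960).** A halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.
- **Chvátal (1979).** Greedy weighted set cover on a ground set $\Gamma$ uses at most $|\Gamma|$ sets, of total weight at most $1+\log|\Gamma|$ times the optimum.

### D.1 Probes

**Proof of Lemma 3.** Write two Bernoulli means as $p=\sin^2(a/2)$ and $q=\sin^2(a'/2)$, with $a,a'\in[0,\pi]$. Then
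$$\mathrm{kl}(p,q)\ge(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2=4\sin^2\frac{a-a'}4\ge\frac{(a-a')^2}{\pi^2}.$$
The Chernoff bound $\mathbb P\big(n\,\mathrm{kl}(\hat p,\mu(x^\top\theta_*))>\ell\big)\le2e^{-\ell}$ now proves the first claim.

The function $2\arcsin\sqrt{\mu(z)}$ has derivative $\sqrt{\dot\mu(z)}\ge\frac12e^{-|z|/2}$, so $I$ is an interval. If $I$ contained $z$ and one of $z\pm\Delta$, then $\frac\Delta2e^{-(|z|+1)/2}\le2\pi\sqrt{\ell/n}$. This would give $n\le16\pi^2e\,\ell\,e^{|z|}/\Delta^2<430w\ell$, a contradiction. ∎

### D.2 The covering lemma

**Proof of Lemma 4.** Let $\Gamma$ be the set to be covered, and let $m=\dim F$.

**Step 1: Levels.** For integers $b\ge0$, define the decreasing family
$$\mathcal N_b:=\{x\in\mathcal X:x^\top o\ge b+3\}.$$
The *level* of $\theta\in\Gamma$ is the least $b\ge0$ such that some $y\in\mathcal N_b$ has $y^\top\theta\le b$. Let $\Gamma_b$ be the set of points of level $b$, and put $\omega_b:=(e^{b-1}/G)^{1/2}$.

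Let $u\in F$ be a unit vector. Take a witness $x$ for $(\theta,u)$, with its sign chosen so that $x^\top o\ge0$. Comparing Definition 2 with (2) gives $x^\top o\ge|x^\top\theta|+4$. Thus $x\in\mathcal N_c$ for $c=\lceil|x^\top\theta|\rceil$. The level $b$ of $\theta$ therefore exists and is at most $c$, so $|x^\top\theta|>b-1$. Using Definition 2 again, along with $\|x\|\le1$, we obtain
$$x\in\mathcal N_b,\qquad |x^\top u|>\omega_b,\qquad |x^\top\theta|\le\log G=b-1+2\log(1/\omega_b).\tag{4}$$
In particular, $\omega_b<1$ at every nonempty level. For $b\ge1$, minimality of the level and $\mathcal N_b\subset\mathcal N_{b-1}$ give
$$x^\top\theta'>b-1\qquad\text{for all }x\in\mathcal N_b,\ \theta'\in\Gamma_b.\tag{5}$$

Each pair $(y,b+1)$ with $y\in\mathcal N_b$ is a test at $o$, of weight $e^2G\omega_b^2$. Let $M_b$ be the least number of these tests that cover $\Gamma_b$. Clearly $M_b\le|\mathcal X|$. It suffices to prove
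$$\sum_b\omega_b^2M_b\lesssim\Phi(G,R),$$
where the sum runs over the nonempty levels.

**Step 2: If $\Gamma_b\subset\mathcal B(r)$ with $r\ge1$, then $M_b\lesssim r^{(m-1)/2}$.**

We work inside the affine space $o+F$. Let $Q$ be a cube of side $O(r)$ that contains the unit neighborhood of $\Gamma_b$. For $Y\subset\mathcal N_b$, put
$$Q_Y:=\{\theta\in Q:y^\top\theta\ge b+\tfrac12\text{ for all }y\in Y\},$$
and let $A=Q_{\mathcal N_b}$. By the definition of the level, $A$ is disjoint from $\Gamma_b$.

If $A$ is empty, Helly's theorem gives a set $Y$ of at most $m+1$ arms with $Q_Y$ empty. The corresponding tests cover $\Gamma_b$.

Otherwise, take Dudley's $O(r^{(m-1)/2})$ halfspaces for $A$. Apply Helly's theorem to $Q$, the constraints defining $A$, and the complement of one such halfspace. It shows that the halfspace contains $Q_{Y'}$ for some $Y'$ of size at most $m+1$. Let $Y$ be the union of these sets $Y'$. Then $|Y|\lesssim r^{(m-1)/2}$, and $Q_Y$ lies within distance $1/4$ of $A$.

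Suppose some $\theta\in\Gamma_b$ had $y^\top\theta>b+1$ for all $y\in Y$. The ball of radius $1/2$ about $\theta$ would then lie in $Q_Y$. But $\theta\notin A$ and $A$ is convex, so moving by $1/2$ directly away from the nearest point of $A$ reaches a point at distance more than $1/2$ from $A$. This is a contradiction, so the tests from $Y$ cover $\Gamma_b$.

**Step 3: If $b\ge1$, then $M_b\lesssim\omega^{1-m}L^{m+1}$, where $\omega=\omega_b$ and $L=1+2\log(1/\omega)$.**

Write $\bar x$ for the projection of $x$ onto $F$. For each $\theta\in\Gamma_b$, fix $y_\theta\in\mathcal N_b$ with $y_\theta^\top\theta\le b$. Define the set of approximate normals
$$D_\theta:=\{v\in F:\ \|v\|\le1,\ \ v^\top(\theta'-\theta)\ge-L\text{ for all }\theta'\in\Gamma_b\}.$$
This set is convex and contains $0$. Differences of points of $\Gamma_b$ lie in $F$. So by (4) and (5), $D_\theta$ contains $\bar y_\theta$ and the projection of each witness in (4). It therefore has width at least $\omega$ in every direction of $F$. By John's theorem, the set $Z_\theta:=\bar y_\theta+D_\theta\subset\mathcal B(2)$ contains a ball in $F$ of radius $2\sigma$, where $\sigma=\omega/(4m)$.

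*Grouping the points.* For each integer $s$ with $\sigma\le2^s\le2$, take a $\sigma$-net of the sphere of radius $2^s$ in $F$, with $O(\omega^{1-m})$ points. Let $W$ be the union of these nets, so that $|W|\lesssim\omega^{1-m}L$.

Each $Z_\theta$ contains a ball of radius $\sigma$ whose center has norm in $[\sigma,2]$. Scaling by some $r_\theta\in[1,2)$ puts that center on one of the spheres, and the scaled ball then contains a point of $W$. Hence there are $w_\theta\in W$ and $v_\theta\in D_\theta$ with
$$w_\theta=r_\theta(\bar y_\theta+v_\theta).$$
Partition $\Gamma_b$ into groups according to the value of $w_\theta$.

*Covering one group.* Let $\theta$ and $\theta'$ lie in the group with value $w$. Since $\bar y_\theta,v_\theta\in D_\theta$, we have $w^\top(\theta'-\theta)\ge-4L$. Exchanging the two points gives $w^\top(\theta'-\theta)\le4L$. Therefore
$$-L\le y_\theta^\top(\theta'-\theta)=\frac{w^\top(\theta'-\theta)}{r_\theta}-v_\theta^\top(\theta'-\theta)\le5L.$$
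Define a seminorm on $F$ by $|v|_w:=\max_\theta|y_\theta^\top v|$, with the maximum taken over the group. The last display shows that the group has diameter at most $6L$ in this seminorm.

By the usual volume bound, applied modulo the kernel of the seminorm, a maximal subset of the group with pairwise distances greater than 1 has at most $(1+12L)^m$ points. Every $\theta$ in the group is within distance 1 of some $\theta'$ in this subset, and then
$$y_{\theta'}^\top\theta\le y_{\theta'}^\top\theta'+1\le b+1.$$
So $O(L^m)$ tests cover the group. Multiplying by $|W|$ completes the step.

**Step 4: Summing over levels.** Fix $\tau\in[1,\sqrt R]$, and split the levels according to whether $\omega_b\le1/\tau$.

The levels with $\omega_b\le1/\tau$ include $b=0$, because $G\ge R$. The numbers $\omega_b^2$ form a geometric sequence, so these levels contribute $O(\tau^{-2}\max_bM_b)$.

There are $O(\log R)$ other levels, and each has $L\lesssim\log R$. By Step 3, each contributes $O\big(\omega_b^{3-m}(\log R)^{m+1}\big)$. Applying Step 2 with $r=R$ to the first kind of level, we obtain
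$$\sum_b\omega_b^2M_b\lesssim\tau^{-2}\min\{R^{(m-1)/2},|\mathcal X|\}+\tau^{(m-3)_+}(\log R)^{d+2}.\tag{6}$$

We now derive the three terms of $\Phi$.

- Taking $\tau=\sqrt R$ in (6) gives the bound $R^{(m-3)_+/2}(\log R)^{d+2}$. Since $m\le d$, this proves the first term.
- The second term follows from the first unless $d\ge4$ and $|\mathcal X|^{1/(d-1)}<\sqrt R$. In that case, take $\tau=|\mathcal X|^{1/(d-1)}$ in (6).
- The choice $\tau=\sqrt R$ also proves the third term unless $m=d\ge4$.

Suppose finally that $m=d\ge4$. Then $F=\mathbb R^d$, so for nonzero $\theta\in\Gamma_b$ we may use $u=\theta/\|\theta\|$ in (4). This gives $\omega_b\|\theta\|\le\log G$. By Step 2,
$$M_b\lesssim\min\{R,(\log G)/\omega_b\}^{(d-1)/2}\le R^{(d-4)/2}\big((\log G)/\omega_b\big)^{3/2}.$$
Since $\sum_b\omega_b^{1/2}\lesssim1$, the sum is $O\big(R^{(d-4)/2}(\log G)^{3/2}\big)$. This proves the third term in the remaining case. ∎

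### D.3 Sample complexity

The stopping rule of local probing ensures that $|a_x^\top u|\le e^{-2}$ for all arms $x$ and all unit $u\in F$. This is (2). Lemma 4 therefore applies in every round, whether or not the guess is correct.

Let $\mathcal E$ be the event that every probe's interval contains the true logit. Given the past, a probe has a fixed arm and a fixed sample size. By Lemma 3,
$$\mathbb P(\mathcal E^c)\le\delta\sum_{i,j\ge2}\sum_{k\ge1}(ijk)^{-2}<\delta.$$
On $\mathcal E$ we always have $\theta_*\in C$, so any returned estimate satisfies $\|\hat\theta-\theta_*\|_{\mathcal X}\le1$.

Call a guess *correct* if $G\ge edg^*$ and $R\ge\|\theta_*\|+1$.

**Lemma 8.** *On $\mathcal E$, a round with a correct guess either ends the algorithm or leaves no point of $C$ within distance $\eta$ of $o$.*

**Proof.** Suppose that after the round, $C$ contains a point $o'$ with $\|o'-o\|\le\eta$. We show that $C$ has diameter at most 1.

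Let $y$ be an arm selected in local probing, and set
$$\Delta=2^{-d}e^{-2}\eta\,e^{|y^\top o|/2}/\sqrt G.$$
Since $\|a_y\|>e^{-2}$ and $\|y\|\le1$, we have $\Delta\le1$. The interval of this probe contains $z=y^\top o'$, and $e^{|z|}/\Delta^2\le4^{d+3}e^5G$. Lemma 3 then shows that, for every $\theta\in C$, the vector $v=\theta-o'$ satisfies
$$|a_y^\top v|\le\beta:=2^{-d}e^{-2}\eta.$$

Let $q_1,q_2,\dots$ be the orthonormal Gram–Schmidt basis of the selected arms, and write $a_{y_s}=\sum_{l\le s}c_{sl}q_l$. The selection rule gives $c_{ss}>e^{-2}$ and $|c_{sl}|\le c_{ll}$. Hence
$$c_{ss}|q_s^\top v|\le\beta+\sum_{l<s}c_{ll}|q_l^\top v|,$$
and by induction $c_{ss}|q_s^\top v|\le2^{s-1}\beta$. Summing over $s$ yields
$$\mathrm{dist}(\theta-o',F)\le2^de^2\beta=\eta\qquad\text{for all }\theta\in C.\tag{7}$$
If $F=\{0\}$, then $C$ has diameter at most $2\eta$ and we are done.

Suppose instead that $F\ne\{0\}$. By (7), $\theta_*$ is within $2\eta$ of $o+F$, so its projection onto $o+F$ lies in $\mathcal B(R)$. Some net point $\theta$ therefore has $\|\theta-\theta_*\|\le3\eta$. By Lemma 2 this point is $G$-regular, so it is covered by a chosen test $(x,t)$. Then
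$$x^\top\theta_*\le t+\tfrac38,\qquad x^\top o'\ge t+\tfrac{15}8.$$
Both $\theta_*$ and $o'$ lie in $C$, so the interval of that probe contains $t+\frac12$ and $t+\frac32$. The probe had strength $e^{t+1}$, which contradicts Lemma 3 with $z=t+\frac12$ and $\Delta=1$. ∎

**Proof of Theorem 5.** *A correct guess ends the algorithm.* Work on $\mathcal E$, and consider a round with a correct guess that does not end the algorithm. By Lemma 8, the new $C_R$ is a convex subset of the old one that misses the old centroid. By Grünbaum's inequality, its volume is at most $1-1/e$ times the old volume.

The set $C_R$ always contains a cube of side $2\eta/\sqrt d$ about $\theta_*$. Its initial volume is at most $(9\sqrt dR)^d$ times the volume of that cube. Since $(1-1/e)^3<1/e$, there cannot be $\lceil3d\log(9\sqrt dR)\rceil$ such rounds.

Because $\Pi(G,R)\ge G\ge R$, only finitely many guesses precede any given one. Thus WCC stops on $\mathcal E$, and it is $\delta$-valid.

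*Cost of one guess.* A guess has $O(\log R)$ rounds, each with $O(R^d)$ probes. All of its probes therefore have $\ell\lesssim\log\big((R\log G)/\delta\big)$. By Lemma 4 and Chvátal's bound, the strengths in one round sum to $O\big(G\,\Phi(G,R)\log R\big)$. So every guess, correct or not, uses
$$O\big(\Pi(G,R)/(\log R)^2\big)$$
pulls.

*Total cost.* Let $G_*$ and $R_*$ be the least powers of two that are at least $edg^*$ and $\sqrt dS_*+1$, respectively. By (1) and Lemma 2, $G_*\ge R_*\ge4$ and this guess is correct. Put $\Pi_*=\Pi(G_*,R_*)$.

Since $\Pi(2G,R)\ge2\,\Pi(G,R)$, the guesses with $R=2^i$ and $\Pi\le\Pi_*$ use $O(\Pi_*/i^2)$ pulls in total. Summing over $i$, WCC uses $O(\Pi_*)$ pulls on $\mathcal E$.

Finally, $G_*\asymp g^*$, $R_*\asymp S_*$, and $\log G_*\lesssim S_*$ by Lemma 2. Hence $\log\big((R_*\log G_*)/\delta\big)\lesssim\log S_*\cdot\log(1/\delta)$, and
$$\Pi_*\lesssim g^*\rho\,(\log S_*)^{d+7}\log(1/\delta).\qquad∎$$

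## E Proofs for Section 4

**Proof of Theorem 7.** We bound the learner's cost from below and the oracle's cost from above.

**The learner's cost.** Let $M=n^k\ge2$, and suppose a warmup has $N_\delta(\theta_p)\le N$ for all $p\in P$. Condition on its internal randomness and, in Family B, on the sequence of labels that the anchor would return. Their law does not depend on $p$.

Run the warmup for at most $N$ pulls, answering 1 to every pull of a non-anchor arm. This run is deterministic. By (3), $\|\theta_p-\theta_{p'}\|_{\mathcal X}\ge4$ for $p\ne p'$, so the run returns a correct estimate for at most one $p$. Fix a set $P'\subset P$ of $M-1$ indices for which it does not.

Let $\Lambda_p$ be the sum of $e^{-x^\top\theta_p}$ over the non-anchor pulls of this run. Since $\mu(z)\ge\exp(-e^{-z})$, the real run under $\theta_p$ coincides with it with conditional probability at least $e^{-\Lambda_p}$. By (3),
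$$\sum_p\Lambda_p\le Ne^{-b}\Big(\sum_{j\in\mathbb Z}e^{-4j^2}\Big)^k\le2^kNe^{-b}.$$
By Jensen's inequality, the conditional probability of not returning a correct estimate within $N$ pulls, averaged over $p$, is at least
$$\frac1M\sum_{p\in P'}e^{-\Lambda_p}\ge\frac12\exp\big(-2^{k+1}Ne^{-b}/M\big).$$
The right side does not depend on the conditioning, so it is at most $\delta$. Therefore some $p$ satisfies
$$N_\delta(\theta_p)\gtrsim n^ke^b\log(1/\delta).\tag{8}$$

**The oracle's cost.** Fix $p\in P$. Put $p_0=p$, and for $1\le i\le k$ choose a neighbor $p_i=p\pm2e_i$ in $P$. Every $q\in P$ is an affine combination $q=\sum_{i=0}^k\xi_ip_i$ with $|\xi_i|\lesssim n$.

Consider the uniform design on $x_{p_0},\dots,x_{p_k}$, together with the anchor in Family B. These $d$ arms form a basis. If a vector has coefficients $\zeta_y$ in this basis, its squared $H_\lambda(\theta_p)^{-1}$-norm is
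$$d\sum_y\zeta_y^2/\dot\mu(y^\top\theta_p).$$
By (3), each $x_{p_i}$ has logit in $[b,b+8]$.

In Family A, $x_q=\sum_i\xi_i(c_q/c_{p_i})\,x_{p_i}$. Hence $g^*\lesssim n^2e^b$.

In Family B, $x_q=\sum_i\xi_ix_{p_i}+\zeta x_\circ$, where
$$\zeta=\|q\|^2-\sum_i\xi_i\|p_i\|^2=\|q-p\|^2-\sum_i\xi_i\|p_i-p\|^2=O(n^2).$$
The anchor itself has squared norm $O(1)$. Hence $g^*\lesssim n^2e^b+n^4\lesssim n^4$.

**Part (i).** In Family A, take $b=S/2$ and
$$n=\Big\lfloor\min\big\{\sqrt{S/(16k)},\ K^{1/k}\big\}\Big\rfloor\ge2.$$
Then $b\ge8kn^2$ and $|\mathcal X|=n^k\le K$. By (3), $S_*\le b+8kn^2\le S$. Since $k=d-1$, the bound (8) gives $N_\delta(\theta_p)\gtrsim g^*n^{d-3}\log(1/\delta)$, as claimed.

**Part (ii).** In Family B, $\max_q\|p-q\|^2\asymp n^2$ for every $p$, so $S_*\asymp n^2$. Combining $g^*\ge S_*^2$ with the oracle bound gives $g^*\asymp n^4$. Since $k=d-2$ and $e^b=n^2$, the bound (8) reads $N_\delta(\theta_p)\gtrsim n^d\log(1/\delta)$, as claimed. ∎
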